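# Nonlinear Instability of Linearly Stable Ring Equilibria at Resonant Magnetic Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a magnetized plasma needs to be stabilized is usually decided from the roots of its dispersion relation. We show that this test can fail for the Dory–Guest–Harris rings in the two-dimensional periodic Vlasov–Poisson system with a uniform magnetic field. For every ring index $j\ge1$ we find resonant values of the field strength and the period at which all roots are neutral and the linearized electric energy stays bounded. At these values, the nonlinear system has a smooth nonnegative solution that leaves the equilibrium from $t=-\infty$ at the rate $1/|t|$. For all but countably many sufficiently large periods, the resonant field strengths accumulate at zero. The result includes the rings $j=1,2$, which are linearly stable for every field strength and period.

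## 1 Introduction

Plasma held by magnetic mirrors loses its particles of small perpendicular speed, so its velocity distribution takes the shape of a ring. A ring carries free energy, and one wants to know when this energy is released into the electric field. For motion perpendicular to a uniform magnetic field of strength $B>0$, the model is the Vlasov–Poisson system

$$
\begin{gathered}
\partial_tF+v\cdot\nabla_xF+B(v_2\partial_{v_1}-v_1\partial_{v_2})F+E\cdot\nabla_vF=0,\\
E=-\nabla U,\qquad -\Delta U=\int F\,dv-1 .
\end{gathered}\tag{1.1}
$$

Here $x\in(\mathbb R/L\mathbb Z)^2$ and $v\in\mathbb R^2$, and the electric energy is $\mathcal E=\frac12\int|E|^2dx$. After a common rescaling of $x$ and $v$, the equilibria of Dory, Guest and Harris [1] are

$$\mu_j(v)=\frac{|v|^{2j}e^{-|v|^2}}{\pi\,j!},\qquad j=0,1,2,\dots$$

Chen, Jorge, Li and Yue [2] design external electric fields that suppress the instability of these rings by cancelling roots of the dispersion relation. Following [1], they describe the cases $j\le2$ as unconditionally stable. We ask whether the rings $j=1,2$, which never have a growing root, can really be left without control.

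At certain parameters they cannot. For every $j\ge1$, Theorem 4.1 gives pairs $(B,L)$ at which the linearized electric energy is bounded, while (1.1) has a smooth solution $F\ge0$ with

$$F(t)-\mu_j=O(|t|^{-1})\ \text{ in every Schwartz seminorm},\qquad \lim_{t\to-\infty}t^2\mathcal E(t)>0 .$$

Thus data arbitrarily close to $\mu_j$, together with any number of derivatives, reach a fixed level of electric energy. Such pairs exist for all but countably many large $L$, and for all but countably many small $B$. The Gaussian $\mu_0$ is stable by the classical relative entropy argument. It is therefore the only member of the family that is nonlinearly stable for all $B$ and $L$.

The linear theory goes back to Bernstein [3], and rigorous treatments near a Maxwellian are given in [4, 5]. Rings were studied through their dispersion relation in [1, 6, 7]. The threshold between $j=2$ and $j=3$, and the use of signs of residues to locate roots, come from that literature. We include proofs because we need an estimate that is uniform in the wavevector.

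The nonlinear mechanism is a resonance between waves of positive and negative energy. Cherry [8] exhibited it for ordinary differential equations. In plasma physics it is called explosive instability, and it was derived from truncated amplitude equations by Aamodt and Sloan [9] and by Coppi, Rosenbluth and Sudan [10]; see also [11]. Series in $1/t$ and $\log|t|$ are a known tool for such instabilities in finite dimensions [12]. The usual proofs of nonlinear instability for kinetic and fluid equations [13, 14] start instead from an exponentially growing mode. We know of no earlier proof that a resonant triad destabilizes the full system (1.1).

Two difficulties arise. First, one must find an exact resonance whose coupling does not vanish. We do so in weak fields, where the coupling is dominated by the mirror image of the triangle of wavevectors. Second, the Bernstein frequencies accumulate at every cyclotron harmonic, and our linear estimate bounds only the density uniformly in time. We overcome this with two normal form transformations, in the spirit of [15].

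Section 2 contains the linear analysis. Section 3 proves that a suitable triad produces an unstable solution, and Section 4 constructs such triads for the rings. The coupling is computed in Appendix A.

## 2 Linear analysis

In this section we derive a sufficient condition for linear stability and verify it in two cases. Throughout, $\mu\ge0$ is a radial Schwartz function of integral one. We write $\mu(r)$ and $\hat\mu(s)$ for the even radial profiles of $\mu$ and of its Fourier transform. We set

$$\kappa=2\pi/L,\qquad T=2\pi/B,\qquad \xi=|k|/B,\qquad \nu=\omega/B$$

for a wavevector $k\in\kappa\mathbb Z^2$ and a frequency $\omega$. Also $a^\perp=(-a_2,a_1)$ and $a\wedge b=a^\perp\cdot b$, and $R_\theta$ is the counterclockwise rotation by $\theta$.

Let $\langle g\rangle=L^{-2}\iint g\,dx\,dv$ and

$$\{f,g\}=\nabla_xf\cdot\nabla_vg-\nabla_vf\cdot\nabla_xg+B\,\nabla_vf\wedge\nabla_vg .$$

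The form $\langle f\{g,h\}\rangle$ is totally antisymmetric. The perturbation $f=F-\mu$ solves

$$\partial_tf=\mathcal Lf+\{U[f],f\},\qquad \mathcal L=-\mathcal T+\mathcal V,\tag{2.1}$$

where $\mathcal Tf=\{f,|v|^2/2\}$ and $\mathcal Vf=\{U[f],\mu\}$. Here $\rho[f]=\int f\,dv$ and $-\Delta U[f]=\rho[f]-\langle f\rangle$.

The group $e^{t\mathcal T}$ rotates $v$ with period $T$ and fixes the guiding center $X=x-v^\perp/B$. For integers $s\ge0$ and $q\ge1$, it is therefore unitary on the space $H^s_q$ with norm

$$\|f\|_{s,q}^2=\sum_{m+n\le s}\big\|(1+|v|^2)^q\,\nabla_X^m\nabla_v^nf\big\|_{L^2}^2 ,$$

where the derivatives in this definition are taken in the coordinates $(X,v)$. This norm is equivalent to the usual weighted Sobolev norm. The Poisson equation gives

$$\|E[f]\|_{H^{s+1}}+\|\mathcal Vf\|_{s+1,q}\le C\|f\|_{s,1}.\tag{2.2}$$

For $s\ge3$ and real $E=E(x)$, we have the standard product and commutator bounds

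$$\|Eg\|_{s,q}\le C\|E\|_{H^s}\|g\|_{s,q},\qquad |\operatorname{Re}(E\cdot\nabla_vg,g)_{s,q}|\le C\|E\|_{H^s}\|g\|_{s,q}^2 .\tag{2.3}$$

### 2.1 Stability condition

Let $e_k=e^{ik\cdot x}$, $e_k(t)=e^{t\mathcal T}e_k$ and $\tilde k=R_{Bt}k$. With $\tilde k'=R_{Bt'}k'$, a direct computation gives

$$e_k(t)=e^{ik\cdot x+i(k-\tilde k)\wedge v/B},\qquad \{e_k(t),e_{k'}(t')\}=\frac{k\wedge k'-\tilde k\wedge\tilde k'}{B}\,e_k(t)e_{k'}(t').\tag{2.4}$$

For $k\ne0$ and $\omega\notin B\mathbb Z$, define

$$\mathcal G_\omega=(\mathcal T-i\omega)^{-1}=\frac1{e^{-i\omega T}-1}\int_0^Te^{t(\mathcal T-i\omega)}dt,\tag{2.5}$$

and set

$$S_{k,\omega}=\mathcal G_\omega e_k,\qquad \varphi_{k,\omega}=\{S_{k,\omega},\mu\},\qquad P(k,\omega)=|k|^2-\langle\bar e_k\varphi_{k,\omega}\rangle .$$

On functions of wavevector $k$ the operator $\mathcal V$ has rank one, so

$$(-i\omega-\mathcal L)^{-1}g=\mathcal G_\omega g+\frac{\langle\bar e_k\mathcal G_\omega g\rangle}{P(k,\omega)}\,\varphi_{k,\omega}.\tag{2.6}$$

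By (2.4),

$$P=|k|^2+\frac1{1-e^{-2\pi i\nu}}\int_0^{2\pi}e^{-i\nu\theta}G_\xi(\theta)\,d\theta,\qquad G_\xi(\theta)=\xi^2\sin\theta\;\hat\mu\big(2\xi\sin\tfrac\theta2\big).\tag{2.7}$$

This is the dispersion function of [2], with $\lambda=-i\omega$. Put

$$a_n(\xi)=-2\pi\int_0^\infty\mu'(r)J_n(\xi r)^2\,dr .$$

The identity $\sum_nJ_n(x)^2e^{in\theta}=J_0(2x\sin\frac\theta2)$ gives $\sum_na_n=2\pi\mu(0)$. After an integration by parts in $r$, it also gives $G_\xi=-\partial_\theta\sum_na_ne^{in\theta}$. Hence

$$P=|k|^2+\sum_{n\neq0}\frac{n\,a_n(\xi)}{n-\nu},\tag{2.8}$$

which is an even function of $\nu$. We use the following sign condition at $\xi$.

**(S)** We have $\sum_{n\ne0}a_n\ge0$. Moreover, for some $n_*\ge1$, we have $a_n<0$ for $1\le n<n_*$, $a_{n_*}\ge0$, and $a_n>0$ for $n>n_*$.

We call $\mu$ *linearly stable* if for every $s\ge0$

$$\sup_{t\ge0}\big\|\rho[e^{t\mathcal L}g]\big\|_{H^s}\le C_s\|g\|_{s,1}.\tag{2.9}$$

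This implies that the linearized electric energy is bounded, which is the notion of stability in [2].

**Proposition 2.1.** *Suppose that (S) holds at $\xi=|k|/B$ for all $k\in\kappa\mathbb Z^2\setminus\{0\}$. Then:*

1. *All zeros of $P(k,\cdot)$ are real and simple, and lie outside $B\mathbb Z$.*
2. *For each $\eta>0$, only finitely many zeros $(k,\omega)$ satisfy $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$.*
3. *The equilibrium $\mu$ is linearly stable.*

*Proof.* Write $d(\nu)=P/|k|^2=1+\sum_n\beta_n/(n-\nu)$. Since $\sum J_n(x)^2=1$ and $\sum n^2J_n(x)^2=x^2/2$, we have $\sum|\beta_n|\le C/|k|$. Thus $d\to1$ as $|k|+|\nu|\to\infty$ with $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$. This proves 2.

By the argument principle, $d$ has as many zeros as poles in $|\nu|<m+\frac12$ when the integer $m$ is large. Condition (S) gives $d(0)>0$. The signs at the poles then give one zero in $(n-1,n)$ for each $n\ge1$ with $a_n<0$, and one in $(n,n+1)$ for each $n\ge1$ with $a_n>0$. For $n=m$ the zero can be taken in $(m,m+\frac12)$. These zeros and their negatives exhaust the count, which proves 1.

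Let $d_m=d-\beta_m/(m-\nu)$. As $|k|+|m|\to\infty$, we have $d_m\to1$ and $d_m'\to0$ uniformly on $|\nu-m|\le\frac12$. So, apart from finitely many $(k,m)$, the function $(\nu-m)d_m$ increases on this interval, and $d$ has at most one zero $\nu$ there. At that zero,

$$\nu-m=\frac{\beta_m}{d_m},\qquad d'=d_m'+\frac{d_m}{\nu-m}.$$

Hence $r_\nu=1/d'(\nu)$ satisfies $|r_\nu|\le2|\nu-m|\le4|\beta_m|$. The finitely many remaining zeros are not integers, so

$$\sup_{k\ne0}\ \sup_{n\in\mathbb Z}\ \sum_{d(\nu)=0}\frac{|r_\nu|}{|\nu-n|}<\infty.\tag{2.10}$$

Now let $g$ have wavevector $k\ne0$. Its free density coefficient is

$$\rho^0(t)=\langle\bar e_ke^{-t\mathcal T}g\rangle=\sum_ns_ne^{-inBt}.$$

Expanding $(1+|v|^2)^{-1}e_k$ and $(1+|v|^2)g$ in eigenspaces of $\mathcal T$, we get $\sum|s_n|\le C\|g\|_{0,1}$ from the Cauchy–Schwarz inequality.

By Duhamel's formula and (2.4), the true coefficient solves $\rho=\rho^0-K*\rho$, where $K$ has Laplace transform $d-1$. Cauchy's theorem on the circles above gives $1/d(\zeta)=1+\sum r_\nu/(\zeta-\nu)$. Therefore

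$$\rho=\rho^0-iB\sum_\nu r_\nu\,e^{-i\nu Bt}*\rho^0,$$

and (2.10) yields $|\rho(t)|\le C\sum|s_n|$ uniformly in $k$. The mean density is constant in time. Summing squares over $k$ proves 3. ∎

**Lemma 2.2.** *Assume in addition that $a_n(|k|/B)\ne0$ for all $n\ne0$ and $k\ne0$. Then on each wavevector the resolvent of $\mathcal L$ has only simple poles, and its Laurent coefficients are bounded on every $H^s_q$.*

*Proof.* The poles of $\mathcal G_\omega$ are simple, which settles the case $k=0$. For $k\ne0$ we use (2.6). The zeros of $P$ are simple. At $\omega=nB\ne0$, the numerator of the last term has at most a double pole, and $P$ has a pole. At $\omega=0$ we have $P\ne0$, and $\varphi_{k,\omega}=\mathcal G_\omega\mathcal T(e_k\mu'/|v|)$ is regular. Boundedness follows from (2.5). ∎

We write $\Pi_{k,\omega}$ for the spectral projection onto wavevector $k$ and eigenvalue $-i\omega$. It is zero if there is no such eigenvalue. At a zero of $P$, formula (2.6) gives

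$$U[\varphi_{k,\omega}]=e_k,\qquad \Pi_{k,\omega}g=\frac{i\langle\bar S_{k,\omega}\,g\rangle}{\partial_\omega P(k,\omega)}\,\varphi_{k,\omega}.\tag{2.11}$$

### 2.2 Two case studies

We now verify (S) for rings of low index and for rings in a weak field. The classical Bessel function identities used here are in [16].

**Theorem 2.3.** *For $\mu_j$ with $j\le2$, condition (S) holds at every $\xi>0$, so $\mu_j$ is linearly stable for all $B$ and $L$. For every $j\ge1$, (S) holds for large $\xi$, so $\mu_j$ is linearly stable when $BL$ is sufficiently small. For $j\ge3$, there is an exponentially growing mode for some $B$ and $L$.*

For $j\ge1$ we have $\sum_na_n=0$. The first requirement of (S) then follows from $a_0<0$.

#### 2.2.1 Low index

Let $z=\xi^2/2$, $\Lambda_n=e^{-z}I_n(z)$, $y_n=z\Lambda_n'/\Lambda_n$ and $W=1-I_1/I_0>0$. Denote the coefficients of $\mu_j$ by $a_n^{(j)}$. Weber's integral and an integration by parts give

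$$a_n^{(0)}=2\Lambda_n,\qquad (j+1)\,a_n^{(j+1)}=(z\partial_z+j)\,a_n^{(j)}.\tag{2.12}$$

This settles $j=0$. Bessel's equation reads $(z\partial_z)^2\Lambda_n=(n^2-z)\Lambda_n-2z^2\Lambda_n'$, and $y_0=-zW$. Hence

$$a_n^{(1)}=2\Lambda_ny_n,\qquad a_n^{(2)}=\Lambda_n\big(n^2-z-(2z-1)y_n\big),$$

$$a_0^{(2)}=z\Lambda_0\big((2z-1)W-1\big),\qquad 3a_0^{(3)}=z\Lambda_0\,(z-2)\big(2-(4z-1)W\big).$$

The power series give $2.25<I_0(2)<2.3$ and $1.55<I_1(2)<1.6$, so $\frac27<W(2)<\frac13$.

We claim that $a_0^{(2)}<0$. This is clear for $z\le\frac12$. For $z>\frac12$, the equation $W'=(1-W)/z-2W+W^2$ shows that the function $W-(2z-1)^{-1}$ has derivative $(2-z)/(z(2z-1)^2)$ at any of its zeros. The function is negative at $z=2$, so it cannot have a nearest zero on either side of $2$. The claim follows.

Dirichlet's principle gives

$$y_n+z=\min_{\phi(z)=1}\int_0^z\Big(r\phi'^2+\Big(r+\frac{n^2}r\Big)\phi^2\Big)dr .$$

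Thus $y_n$ is strictly increasing and concave as a function of $n^2$. Consequently $a_n^{(1)}/\Lambda_n$ is strictly increasing in $n\ge0$. The sequence $a_n^{(2)}/\Lambda_n$ is strictly increasing if $z\le\frac12$, and convex in $n^2$ otherwise. Both sequences are negative at $n=0$, and both take a positive value because $\sum a_n=0$. This proves (S) for $j=1,2$.

Since $W(2)\neq\frac27$, the function $a_0^{(3)}$ changes sign at $z=2$. By (2.12), if $a_0^{(j+1)}\le0$ everywhere, then $a_0^{(j)}\le0$ everywhere. So for each $j\ge3$ there is a $\xi$ with $a_0^{(j)}(\xi)>0$. Take $|k|=\kappa$, $\kappa^2<a_0^{(j)}(\xi)$ and $B=\kappa/\xi$. Then $P(k,i\gamma)$ is real, negative at $\gamma=0$ and positive for large $\gamma$. This gives a growing mode.

#### 2.2.2 Weak magnetic field

Let $\mu=\mu_j$ with $j\ge1$, and let $g(u)=\int\mu(u,v_2)\,dv_2$ be its marginal. The numbers $\gamma_m=\frac1{\pi m!}\int_{\mathbb R} t^{2m}e^{-t^2}dt$ strictly decrease, and

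$$g'(u)=2ue^{-u^2}\Big[\sum_{m<j}(\gamma_{j-m-1}-\gamma_{j-m})\frac{u^{2m}}{m!}-\gamma_0\frac{u^{2j}}{j!}\Big].$$

By Descartes' rule, $g'$ has exactly three real zeros $0,\pm u_*$, all simple, and $g'>0$ on $(0,u_*)$.

Substituting $s=\xi\theta$ and using dominated convergence, we find that as $\xi\to\infty$

$$\chi_\xi(u):=\int_0^\pi e^{iu\xi\theta}G_\xi(\theta)\,d\theta\ \longrightarrow\ \chi(u):=\int_0^\infty e^{ius}s\hat\mu(s)\,ds=-\int\frac{g'(t)\,dt}{t-u-i0}.\tag{2.13}$$

The convergence is uniform in $u\in\mathbb R$, and so is that of the first derivatives. Note that $\pi na_n=\operatorname{Im}\chi_\xi(n/\xi)$ and $\operatorname{Im}\chi=-\pi g'$.

Choose $r_0>\max(\sqrt j,u_*)$ with $\int_0^{r_0}(-\mu')r^2dr>0$. For large $\xi$, the odd function $\operatorname{Im}\chi_\xi$ has exactly one zero in $(0,2r_0]$, where it passes from negative to positive. This gives the sign pattern in (S) for $n\le2r_0\xi$.

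For larger $n$ we use that $J_n(x)/x$ is positive and increasing on $(0,n/2]$ when $n\ge2$. Indeed, $y=xJ_n'/J_n$ starts at $n$ and satisfies $xy'=n^2-x^2-y^2$, so it cannot descend to $1$ on this interval. Since $-\mu'$ has the sign of $r-\sqrt j$,

$$a_n\ge2\pi\,\frac{J_n(\xi\sqrt j)^2}{j}\int_0^{r_0}(-\mu')r^2dr>0 .$$

Finally, $\pi xJ_0(x)^2$ is bounded and equals $1+\sin2x+o(1)$ at infinity. Hence

$$\xi a_0\to-2\int_0^\infty\frac{\mu'}r\,dr=-2\int_0^\infty\frac{\mu}{r^2}\,dr<0 .$$

So (S) holds for large $\xi$. Every $k\ne0$ has $\xi\ge2\pi/(BL)$, which completes the proof of Theorem 2.3. ∎

## 3 Instability from a resonant triad

We now show that three neutral modes can destabilize a linearly stable equilibrium. Let $k_1,k_2\in\kappa\mathbb Z^2$ be linearly independent, let $k_3=-k_1-k_2$, and let $c\in\mathbb R^2$. For $\alpha=1,2,3$, set $\omega_\alpha=c\cdot k_\alpha$ and $\nu_\alpha=\omega_\alpha/B$. We write $e_\alpha$, $S_\alpha$, $\varphi_\alpha$ and $P_\alpha'$ for $e_k$, $S_{k,\omega}$, $\varphi_{k,\omega}$ and $\partial_\omega P$ at $(k_\alpha,\omega_\alpha)$. With $[f,g,h]=\langle\mu\{\{f,g\},h\}\rangle$, the coupling coefficient is

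$$\Gamma=[e_2,S_3,S_1]+[e_1,S_3,S_2].\tag{3.1}$$

**Theorem 3.1.** *Assume the following.*

- **(H1)** *Condition (S) holds at $|k|/B$, and $a_n(|k|/B)\ne0$, for all $k\ne0$ and $n\ne0$.*
- **(H2)** *$P(k_\alpha,\omega_\alpha)=0$ for $\alpha=1,2,3$, and the three numbers $P_\alpha'$ have the same sign.*
- **(H3)** *Let $k=l_1k_1+l_2k_2$ with integers $|l_1|,|l_2|\le3$ and $k\notin\{0,\pm k_1,\pm k_2,\pm k_3\}$. Then $c\cdot k\notin B\mathbb Z$ and $P(k,c\cdot k)\ne0$.*
- **(H4)** *$\Gamma\ne0$.*

*Then (1.1) has a smooth solution $F\ge0$ on some interval $(-\infty,-\tau_*]$ such that, for all $s$ and $q$,*

$$\|F(t)-\mu\|_{s,q}\le\frac{C_{s,q}}{|t|},\qquad \lim_{t\to-\infty}t^2\mathcal E(t)=\frac{L^2|P_1'P_2'P_3'|}{|\Gamma|^2}\sum_{\alpha=1}^3\frac{|k_\alpha|^2}{|P'_\alpha|}>0.\tag{3.2}$$

Before the proof we pass to the variable $x-ct$. Equation (2.1) becomes

$$\partial_tf=\mathcal L_cf+\mathcal Q(f,f),\qquad \mathcal L_c=-D+\mathcal V,\qquad D=\mathcal T-c\cdot\nabla_x,\tag{3.3}$$

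where $\mathcal Q$ is the symmetric bilinear form with $\mathcal Q(f,f)=\{U[f],f\}$. We write $\tau=-t$.

Let $\eta=\frac13\min_\alpha\operatorname{dist}(\nu_\alpha,\mathbb Z)>0$. Let $\mathcal C$ be the set of zeros $(k,\omega)$ of $P$ with $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$. This set is finite by Proposition 2.1.

### 3.1 An approximate solution

**Lemma 3.2.** *There is a real Schwartz function $f^{\rm app}(t)$ whose residual*

$$\mathcal R=\mathcal L_cf^{\rm app}+\mathcal Q(f^{\rm app},f^{\rm app})-\partial_tf^{\rm app}$$

*is $O(\tau^{-K})$ for every $K$, and which satisfies*

$$f^{\rm app}=\epsilon f_1+O(\tau^{-2}),\qquad \epsilon=\tau^{-1}+\gamma\tau^{-2}\log\tau.\tag{3.4}$$

*Both estimates hold in every $H^s_q$ as $\tau\to\infty$. Here $\gamma\in\mathbb R$, and*

$$f_1=\sum_\alpha\big(A_\alpha\varphi_\alpha+\overline{A_\alpha\varphi_\alpha}\big),\qquad |A_\alpha|^2=\frac{|P_1'P_2'P_3'|}{|\Gamma|^2|P_\alpha'|}.$$

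*Proof.* We work with real trigonometric polynomials in $x$ with Schwartz coefficients. Let $\Pi=\sum_k\Pi_{k,c\cdot k}$. By Lemma 2.2, $\mathcal L_c$ vanishes on the range of $\Pi$ and is bijective on its kernel. The range contains the space $\mathcal N_0$ of functions of $|v|$. It also contains the six-dimensional space $\mathcal N_1$ of functions $f_1$ as above with arbitrary $A_\alpha\in\mathbb C$.

We seek a series $\sum_{m\ge1}\tau^{-m}f_m(\sigma)$, where each $f_m$ is polynomial in $\sigma=\log\tau$. The equations are $\mathcal L_cf_1=0$ and

$$(m-\partial_\sigma)f_m=\mathcal L_cf_{m+1}+\sum_{a+b=m+1}\mathcal Q(f_a,f_b),\qquad m\ge1.\tag{3.5}$$

*The leading term.* Let $f_1\in\mathcal N_1$. By (H3), $\Pi\mathcal Q(f_1,f_1)$ lies in $\mathcal N_0\oplus\mathcal N_1$. Its $\mathcal N_0$ component vanishes. To see this, write $f_1=\{S,\mu\}$ with $DS=U[f_1]$. For every radial test function $\psi$,

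$$\langle\psi\{U[f_1],f_1\}\rangle=-\Big\langle\frac{\mu'\psi'}{|v|^2}\,(\mathcal TS)\,D(\mathcal TS)\Big\rangle=0 .$$

By (2.11) and antisymmetry, the coefficient of $\bar\varphi_3$ in $\Pi\mathcal Q(f_1,f_1)$ is

$$-\frac{iA_1A_2}{P_3'}\big\langle S_3(\{e_2,\varphi_1\}+\{e_1,\varphi_2\})\big\rangle=\frac{i\Gamma}{P_3'}A_1A_2 .$$

The number $\Gamma$ is symmetric in all three indices. Symmetry in $1$ and $2$ is evident. Since $e_\alpha=DS_\alpha$ and $D$ is a derivation of the bracket, Jacobi's identity shows that exchanging $1$ and $3$ subtracts $\langle\mu D\{\{S_1,S_3\},S_2\}\rangle=0$ from (3.1).

The projection of (3.5) for $m=1$ is $f_1=\Pi\mathcal Q(f_1,f_1)$. For nonzero amplitudes it therefore reads

$$P_\alpha'|A_\alpha|^2=i\Gamma A_1A_2A_3,\qquad\alpha=1,2,3 .$$

By (H2) and (H4), the stated moduli solve this system, with phases chosen so that the right side is real and has the sign of the $P_\alpha'$. We fix this $f_1$.

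*The higher terms.* The operator $\mathcal K=2\Pi\mathcal Q(f_1,\Pi\,\cdot)$ has finite rank. Indeed, a nonzero block of $\mathcal K$ links two spectral pairs that differ by some $\pm(k_\alpha,\omega_\alpha)$. Their values of $\nu$ cannot both lie within $\eta$ of $\mathbb Z$. So one of the pairs is in $\mathcal C$, and its projection has rank one.

For $m\ge2$, equation (3.5) at level $m-1$ determines $(I-\Pi)f_m$. Its projection at level $m$ is

$$(m-\partial_\sigma-\mathcal K)\Pi f_m=2\Pi\mathcal Q(f_1,(I-\Pi)f_m)+\sum_{\substack{a+b=m+1\\a,b\ge2}}\Pi\mathcal Q(f_a,f_b).$$

The right side is a known polynomial in $\sigma$. Its coefficients and the range of $\mathcal K$ span a finite-dimensional invariant space. A linear system with constant coefficients and polynomial forcing has a polynomial solution, so the induction continues.

For $m=2$ the right side is independent of $\sigma$, and it lies in $\mathcal N_0\oplus\mathcal N_1$ by (H3). The operator $\mathcal K$ maps $\mathcal N_0$ into $\mathcal N_1$. By polarization of the computation above, it also preserves $\mathcal N_1$. On amplitudes $y_\alpha A_\alpha$ it acts by

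$$(y_1,y_2,y_3)\mapsto(\bar y_2+\bar y_3,\ \bar y_1+\bar y_3,\ \bar y_1+\bar y_2).$$

This map is diagonalizable with eigenvalues $2,-1,-1,-2,1,1$, and the eigenvalue $2$ has eigenvector $f_1$. Hence we can take $f_2$ equal to $\gamma\sigma f_1$ plus a term independent of $\sigma$.

Finally we sum the series by Borel's method, retaining its $m$th term only for $\tau\gtrsim\tau_m$ with $\tau_m\to\infty$ rapidly. This gives $f^{\rm app}$. ∎

### 3.2 Control of the remainder

Let $\mathsf P_0$ be the sum of the $\Pi_{k,\omega}$ over $\mathcal C$. Let $\mathsf P$ be their sum over the union of $\mathcal C$ and its six translates by $\pm(k_\alpha,\omega_\alpha)$. Set $\mathsf Q_0=I-\mathsf P_0$ and $\mathsf Q=I-\mathsf P$.

**Lemma 3.3.** *Let $\mathcal B$ be bounded on $H^r_q$ and shift all wavevectors by one of the vectors $\pm k_\alpha$. Then there is a bounded operator $\mathcal M$ on $H^r_q$, preserving the domain of $\mathcal L_c$, such that*

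$$\mathcal L_c\mathcal M-\mathcal M\mathcal L_c=\mathsf Q\mathcal B.$$

*Proof.* Say the shift is $k_\alpha$. Let $(k,\omega)\in\mathcal C$. On wavevector $k+k_\alpha$, the operator $\mathcal L+i(\omega+\omega_\alpha)$ is boundedly invertible on the range of $\mathsf Q$. The part $\mathsf Q\mathcal B\mathsf P_0$ is therefore solved by

$$\sum_{(k,\omega)\in\mathcal C}\big(\mathcal L+i(\omega+\omega_\alpha)\big)^{-1}\mathsf Q\mathcal B\,\Pi_{k,\omega}.$$

It remains to treat $\mathcal B'=\mathsf Q\mathcal B\mathsf Q_0$, which acts on $Y=\mathsf Q_0H^r_q$. The operator $\mathcal V$ is compact, since on wavevector $k$ it has rank one and norm $O(1/|k|)$. As $e^{T\mathcal T}=I$, Duhamel's formula shows that $e^{T\mathcal L}-I$ is compact.

Every spectral value of $e^{T\mathcal L}|_Y$ other than $1$ thus has a nonzero finite-dimensional eigenspace. That eigenspace contains a joint eigenvector of $\mathcal L$ and the translations, which corresponds to a zero of $P$ outside $\mathcal C$. So the spectrum of $e^{T\mathcal L}|_Y$ lies in the arc $\{e^{2\pi i\delta}:|\delta|\le\eta\}$.

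For bounded operators $\mathcal X$ on $Y$, define

$$\mathrm{Ad}_t\mathcal X=e^{i\omega_\alpha t}e^{t\mathcal L}\mathcal Xe^{-t\mathcal L}.$$

Left and right multiplications commute, so the spectrum of $\mathrm{Ad}_T$ lies in $\{e^{2\pi i(\nu_\alpha+\delta)}:|\delta|\le2\eta\}$. This set does not contain $1$. Using strong integrals, we set

$$\mathcal M'=(\mathrm{Ad}_T-I)^{-1}\int_0^T\mathrm{Ad}_t\mathcal B'\,dt .$$

Then $\mathrm{Ad}_t\mathcal M'-\mathcal M'=\int_0^t\mathrm{Ad}_{t'}\mathcal B'\,dt'$, as one checks by applying $\mathrm{Ad}_T-I$ to both sides.

The construction commutes with conjugation by translations, so $\mathcal M'$ also shifts wavevectors by $k_\alpha$. Hence $\mathrm{Ad}_t\mathcal M'=e^{t\mathcal L_c}\mathcal M'e^{-t\mathcal L_c}$. Differentiating at $t=0$ gives the assertion for $\mathcal B'$. ∎

If $f=f^{\rm app}+w$ solves (3.3), then

$$\partial_tw=\mathcal L_cw+H,\qquad H=-E[f]\cdot\nabla_vw-E[w]\cdot\nabla_vf^{\rm app}+\mathcal R.\tag{3.6}$$

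We fix $s\ge4$ and $q\ge1$, and omit $q$ from the norms.

**Proposition 3.4.** *There are constants $C$ and $\tau_0$ with the following property. Let $w$ be a real Schwartz solution of (3.6) on $[t_0,t_1]$, where $t_1\le-\tau_0$. Suppose that $w(t_0)=0$ and $\|w\|_s\le\tau^{-2}$. Then*

$$\|w(t)\|_s\le C\int_{t_0}^t\big(\tau^{-1}\|w\|_s+\|\mathcal R\|_s\big)dt'+C\int_{t_0}^t\!\int_{t_0}^{t'}\big(\tau^{-2}\|w\|_s+\|\mathcal R\|_s\big)dt''dt'.\tag{3.7}$$

*Proof.* We write $\mathrm{Err}$ for any term whose $H^{s-1}_q$ norm is at most $C(\tau^{-2}\|w\|_s+\|\mathcal R\|_s)$. By (2.2), (2.3) and (3.4),

$$H=-\epsilon E[f_1]\cdot\nabla_vw-\epsilon E[w]\cdot\nabla_vf_1+\mathrm{Err},\qquad \dot\epsilon=O(\tau^{-2}).$$

*Step 1: removing the leading transport term.* The vector field $D$ is affine, with linear part $\mathsf J(x,v)=(v,-Bv^\perp)$, and $e^{T\mathsf J}=I$. Let $b=(0,E[f_1])$. On the component of $b$ with wavevector $\pm k_\alpha$, the operator $e^{T(D-\mathsf J)}$ is multiplication by $e^{\mp i\omega_\alpha T}\ne1$. Integrating over one period as in (2.5), we obtain a real vector field $Z$ with

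$$(D-\mathsf J)Z=b.$$

It has the same wavevectors as $b$, and it is bounded with all its derivatives.

Let $\mathcal Z=Z\cdot\nabla_{x,v}$ and $\mathcal Ug=g\circ(\mathrm{id}+\epsilon Z)$. For small $\epsilon$, the operator $\mathcal U$ is uniformly bounded on each $H^r_q$. Taylor's formula gives

$$\|(\mathcal U-I)g\|_{r}\le C\epsilon\|g\|_{r+1},\qquad\|(\mathcal U-I-\epsilon\mathcal Z)g\|_{r}\le C\epsilon^2\|g\|_{r+2}.\tag{3.8}$$

Put $w^\sharp=\mathcal Uw$. Since $D$ is affine, the chain rule gives exactly

$$\mathcal U(-Dw-\epsilon b\cdot\nabla w)=-Dw^\sharp+\epsilon(b-\mathcal Ub)\cdot\mathcal U\nabla w,$$

and the last term is an $\mathrm{Err}$. Since $\mathcal V$ gains one derivative, (3.8) also gives

$$\mathcal U\mathcal Vw=\mathcal Vw^\sharp+\epsilon(\mathcal Z\mathcal V-\mathcal V\mathcal Z)w+\mathrm{Err}.$$

Altogether,

$$\partial_tw^\sharp=\mathcal L_cw^\sharp+\epsilon\mathcal Bw^\sharp+\mathrm{Err},\qquad \mathcal Bg=(\mathcal Z\mathcal V-\mathcal V\mathcal Z)g-E[g]\cdot\nabla_vf_1 .$$

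*Step 2: the field of $\mathsf Qw$.* The operator $\mathcal B$ is a sum of six operators covered by Lemma 3.3 with $r=s-1$. Let $\mathcal M$ be the sum of the six solutions. Then $y=\mathsf Qw^\sharp+\epsilon\mathcal Mw^\sharp$ satisfies

$$\partial_ty=\mathcal L_cy+\mathrm{Err},\qquad y(t_0)=0,\qquad\|y-\mathsf Qw\|_{s-1}\le C\tau^{-1}\|w\|_s .$$

Linear stability gives $\|\mathcal Ve^{t\mathcal L_c}g\|_s\le C\|g\|_{s-1}$ for $t\ge0$. By Duhamel's formula,

$$\|\mathcal V\mathsf Qw(t)\|_s\le C\tau^{-1}\|w(t)\|_s+C\int_{t_0}^t\big(\tau^{-2}\|w\|_s+\|\mathcal R\|_s\big)dt'.\tag{3.9}$$

*Step 3: the field of $\mathsf Pw$.* For $\omega\in B\mathbb Z$, define $\mathcal G_\omega=T^{-1}\int_0^Tt\,e^{t(\mathcal T-i\omega)}dt$. This is a right inverse of $\mathcal T-i\omega$ on its range. Set

$$\mathcal W=\sum\mathcal G_\omega\mathcal V\,\Pi_{k,\omega},$$

where the sum runs over the finitely many pairs that define $\mathsf P$. Since $\mathcal V\Pi_{k,\omega}=(\mathcal T-i\omega)\Pi_{k,\omega}$, we have

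$$\mathcal W\mathcal L+\mathcal T\mathcal W=\mathcal V\mathsf P,\qquad\|\mathcal Wg\|_{s+1}\le C\|\mathsf Pg\|_{s-1}.$$

The group $e^{t\mathcal L_c}\mathsf P$ is bounded by Lemma 2.2, and $\|H\|_{s-1}\le C(\tau^{-1}\|w\|_s+\|\mathcal R\|_s)$. So $\|\mathcal Ww(t)\|_s$ is bounded by the first term on the right of (3.7).

The rest, $\tilde w=w-\mathcal Ww$, solves

$$(\partial_t+D+E[f]\cdot\nabla_v)\tilde w=\mathcal V\mathsf Qw-E[f]\cdot\nabla_v\mathcal Ww-E[w]\cdot\nabla_vf^{\rm app}+\mathcal R-\mathcal WH .$$

As $D$ is skew on $H^s_q$, estimate (2.3) gives

$$\frac d{dt}\|\tilde w\|_s\le\|\mathcal V\mathsf Qw\|_s+C\tau^{-1}\|w\|_s+C\|\mathcal R\|_s .$$

Integrating and inserting (3.9) proves (3.7). ∎

*Proof of Theorem 3.1.* By (2.2) and (2.3), solutions of (3.3) satisfy

$$\frac d{dt}\|f\|_{s,q}\le C\|f\|_{s-1,1}(1+\|f\|_{s,q}),\qquad s\ge3.\tag{3.10}$$

The usual energy method therefore gives local Schwartz solutions, which continue as long as $\|f\|_{4,1}$ stays bounded. Let $f^{(n)}$ be the solution that equals $f^{\rm app}$ at $t_0=-n$, and let $w=f^{(n)}-f^{\rm app}$.

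Let $K\ge3$, and restrict to $\tau$ so large that $\|\mathcal R\|_s\le\tau^{-K-2}$. As long as $\|w\|_s\le\tau^{-2}$, inequality (3.7) gives

$$\sup\tau^K\|w\|_s\le\frac{C'}K\big(1+\sup\tau^K\|w\|_s\big),$$

with $C'$ independent of $K$ and $n$. We take $K\ge2C'$. A continuity argument then gives $\|w\|_{s,q}\le\tau^{-3}$ on $[-n,-\tau_{s,q}]$, where $\tau_{s,q}$ is independent of $n$.

Put $\tau_*=\tau_{4,1}$. By (3.10) and induction on $s$, all norms are also bounded uniformly in large $n$ between $-\tau_{s,q}$ and $-\tau_*$. A diagonal subsequence converges to a solution on $(-\infty,-\tau_*]$ with $f=f^{\rm app}+O(\tau^{-3})$ in every $H^s_q$.

The quantities $\langle f\rangle$ and $\inf(\mu+f)$ are conserved, and both tend to zero as $t\to-\infty$. So in the original variables $F=\mu+f$ is a nonnegative solution of (1.1). Finally,

$$t^2\mathcal E\to\tfrac12\|E[f_1]\|_{L^2}^2=L^2\sum_\alpha|k_\alpha|^2|A_\alpha|^2,$$

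which is the limit in (3.2). ∎

## 4 Resonant triads for ring-shaped equilibria

In this section we verify (H1)–(H4) for the rings and obtain the main result.

**Theorem 4.1.** *Let $j\ge1$. There are a set $\mathscr R_j$ of pairs $(B,L)$ and constants $B_j,L_j>0$ with the following properties.*

1. *For all but countably many $L>L_j$, there is a sequence $B^{(m)}\to0$ with $(B^{(m)},L)\in\mathscr R_j$.*
2. *For all but countably many $B\in(0,B_j)$, there is an $L$ with $(B,L)\in\mathscr R_j$.*
3. *If $(B,L)\in\mathscr R_j$, then $\mu_j$ is linearly stable in the sense of (2.9), and all zeros of $P(k,\cdot)$ are real and simple. Nevertheless, (1.1) has a smooth solution $F\ge0$ on an interval $(-\infty,-\tau_*]$ that satisfies (3.2) with $\mu=\mu_j$.*

**Remark 4.2.** The initial data $F(-n)$ converge to $\mu_j$ in every $H^s_q$, and their solutions all reach the same positive electric energy. Thus $\mu_j$ is Lyapunov unstable. Multiplying $F$ by a probability density $\mu_\parallel(v_3)$ gives an unstable solution of the three-dimensional system in [2]. In that setting, our linear stability statement concerns only perturbations independent of $x_3$.

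To prepare the proof, we split the integral in (2.7) at $\theta=\pi$ and use that $G_\xi$ is odd and periodic. For real $\nu\notin\mathbb Z$ this gives the exact formula

$$P=|\varepsilon|\,\frac{\sin(\pi\nu-\arg\varepsilon)}{\sin\pi\nu},\qquad \varepsilon=|k|^2+\chi_\xi(\nu/\xi).\tag{4.1}$$

We will take both $\kappa$ and $h=B/\kappa$ small, so that $\varepsilon$ is close to $\chi$.

### 4.1 The limiting resonance

Recall that $\operatorname{Im}\chi=-\pi g'$. Since $u_*$ is a global maximum of $g$,

$$\chi(u_*)=\int\frac{g(u_*)-g(t)}{(t-u_*)^2}\,dt>0 .$$

Hence $\vartheta(u)=\pi^{-1}\arg\chi(u)\in(-1,1)$ is smooth and odd on $u\ne0$. It is negative on $(0,u_*)$ and positive on $(u_*,\infty)$, and $\vartheta'(u_*)>0$.

At the origin, $\chi(0)=2\pi\mu(0)=0$ and $\chi'(0)=-i\pi g''(0)$. At infinity, integration by parts gives $\chi\sim-u^{-2}$, while $\chi'$ is bounded and $\operatorname{Im}\chi$ is a Schwartz function. Therefore

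$$\vartheta(0+)=-\tfrac12,\qquad \vartheta(u)\to1\ \text{ and }\ u\vartheta'(u)\to0\quad\text{as }u\to+\infty.\tag{4.2}$$

For an integer $N$, let

$$p_1=(N,1),\qquad p_2=(-N,1),\qquad p_3=(0,-2).$$

For $\Omega\in\mathbb R^2$, define $c$ by $c\cdot p_1=\Omega_1$ and $c\cdot p_2=\Omega_2$. Below, $l$ ranges over the nonzero integer vectors with $|l_1|,|l_2|\le3$. We call $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$ *basic*. With $p_l=l_1p_1+l_2p_2$, set

$$\vartheta_l=\vartheta\Big(\frac{l\cdot\Omega}{|p_l|}\Big),\qquad\psi_l=l_1\vartheta_{(1,0)}+l_2\vartheta_{(0,1)},\qquad\Theta(\Omega)=\vartheta_{(1,1)}-\psi_{(1,1)}.$$

**Lemma 4.3.** *For large $N$ there is a point $\Omega^*$ at which:*

- *(a) $\Theta=1$ and $\Omega\cdot\nabla\Theta<0$.*
- *(b) $\vartheta_{(1,0)}<0$, $\vartheta_{(0,1)}<0$, $\vartheta_{(1,1)}>0$ and $|c|>\sqrt j$.*
- *(c) $l\cdot\Omega\ne0$ and $\psi_l\notin\mathbb Z$ for all $l$, and $\psi_l-\vartheta_l\notin\mathbb Z$ for all nonbasic $l$.*

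*Proof.* Take $\Omega=|p_1|(u_*-\delta,\,u_*-4\delta)$. At $\delta=0$ we have $\Theta<1$. For each small fixed $\delta>0$, the limit of $\Theta$ as $N\to\infty$ is

$$1-\vartheta(u_*-\delta)-\vartheta(u_*-4\delta)>1.$$

So $\Theta=1$ at some $\delta_N>0$ with $\delta_N\to0$. At these points, (4.2) gives $\Omega\cdot\nabla\Theta\to-2u_*\vartheta'(u_*)$, and $|c|\ge(\Omega_1+\Omega_2)/2\to\infty$. This proves (a) and (b).

Since $l_1+4l_2\ne0$, we have $l\cdot\Omega\ne0$ for large $N$. For the same reason, $\psi_l\sim-(l_1+4l_2)\vartheta'(u_*)\delta_N$ is small and nonzero.

If $l=ml'$ with $l'$ basic and $m\in\{2,3\}$, then $\vartheta_l=\vartheta_{l'}\equiv\psi_{l'}$ modulo $1$. So $\psi_l-\vartheta_l\equiv(m-1)\psi_{l'}$ is not an integer.

Every other nonbasic $l$ has $l_1l_2(l_1-l_2)\ne0$, and then

$$\frac{l\cdot\Omega}{|p_l|}\to u_*\frac{l_1+l_2}{|l_1-l_2|}\ne\pm u_* .$$

Thus $\vartheta_l$ stays away from $\mathbb Z$; when the limit is zero, this follows from (4.2). Since $\psi_l\to0$, we obtain (c). ∎

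### 4.2 Proof of Theorem 4.1

Fix $N$ and $\Omega^*$ from Lemma 4.3, and a closed disc $\mathcal O$ centered at $\Omega^*$ on which (b) and (c) hold. By (a), we can choose $0<\lambda_-<1<\lambda_+$ such that $\lambda_\pm\Omega^*$ lie in the interior of $\mathcal O$ and

$$\Theta(\lambda_-\Omega^*)>1>\Theta(\lambda_+\Omega^*).$$

Define

$$\vartheta_l^{\kappa,h}(y)=\frac1\pi\arg\Big(\kappa^2|p_l|^2+\chi_{|p_l|/h}\big(y/|p_l|\big)\Big).$$

By (2.13), $\vartheta_l^{\kappa,h}(l\cdot\Omega)\to\vartheta_l$ in $C^1(\mathcal O)$ as $(\kappa,h)\to0$. So (b) and (c) persist for these functions, with uniform margins.

*The resonance.* Let $m\ge m_0$ be an integer, let $0<\kappa\le\kappa_0$, and let

$$h\in I_m=[\lambda_-/m,\ \lambda_+/m].$$

Here $m_0$ is large and $\kappa_0$ is small. Put $n_\alpha=\lfloor m\Omega_\alpha^*\rfloor$ for $\alpha=1,2$, so that $h(n_1,n_2)=mh\,\Omega^*+O(1/m)$. Consider the equations

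$$
\begin{aligned}
\nu_1&=n_1+\vartheta^{\kappa,h}_{(1,0)}(h\nu_1),\\
\nu_2&=n_2+\vartheta^{\kappa,h}_{(0,1)}(h\nu_2),\\
\nu_0&=n_1+n_2-1+\vartheta^{\kappa,h}_{(1,1)}(h\nu_0).
\end{aligned}
$$

Each right side is a contraction on the interval of radius one about its integer term. The solutions therefore exist and depend continuously on $(\kappa,h)$.

By (4.1), they are zeros of $P$ at the wavevectors $\kappa p_1$, $\kappa p_2$ and $-\kappa p_3$, respectively. At each of them,

$$\partial_\nu P=\frac{\pi|\varepsilon|\,(1+O(h))}{\sin(\pi\vartheta_l^{\kappa,h})}.\tag{4.3}$$

This derivative is negative at $\nu_1$ and $\nu_2$, and positive at $\nu_0$.

As $m\to\infty$ and $\kappa\to0$, the frequency mismatch satisfies

$$\Delta_m(\kappa,h):=\nu_0-\nu_1-\nu_2=\Theta(mh\,\Omega^*)-1+o(1)$$

uniformly on $I_m$. So it is positive at the left endpoint of $I_m$ and negative at the right endpoint, for all $\kappa\le\kappa_0$.

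*The hypotheses.* At a zero of $\Delta_m$, take $B=\kappa h$, $k_\alpha=\kappa p_\alpha$ and $\Omega=h(\nu_1,\nu_2)\in\mathcal O$. The corresponding $c$ satisfies $c\cdot k_\alpha=B\nu_\alpha$, with $\nu_3=-\nu_0$.

Since $P$ is even in $\nu$, (4.3) shows that all three $P_\alpha'$ are negative. This is (H2). Property (c) and (4.1) give (H3). Properties (b) and (c) also provide the uniform assumptions of Lemma A.1, which gives (H4) when $m_0$ is large. Theorem 2.3 gives (S) for every $k\ne0$, because $\xi\ge1/h$.

It remains to ensure that $a_n(|p|/h)\ne0$ for all $n\ne0$ and $p\in\mathbb Z^2\setminus\{0\}$. Each such $a_n$ is real analytic in $\xi$ and positive for small $\xi>0$. So only countably many values of $h$ fail this condition.

At fixed $h$, formula (2.8) gives $\partial\nu/\partial(\kappa^2)=-|p|^2/\partial_\nu P$ along each root. By (4.3), $\Delta_m$ is strictly decreasing in $\kappa$. Each pair $(m,h)$ therefore yields at most one zero, and (H1) fails at only countably many zeros in total.

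*The parameter set.* Let $\mathscr R_j$ consist of the pairs $(B,L)=(\kappa h,2\pi/\kappa)$ at the remaining zeros. Proposition 2.1 and Theorem 3.1 give assertion 3.

For fixed $\kappa\le\kappa_0$, each interval $I_m$ contains a zero of $\Delta_m$. This gives assertion 1.

For fixed $B<\kappa_0\lambda_-/m_0$, the path $\kappa=B/h$ with $h\in I_{m_0}$ stays in the region $\kappa\le\kappa_0$. The function $\Delta_{m_0}$ changes sign along it, which gives assertion 2. ∎

## 5 Conclusion

At resonant values of the field strength and the period, every Dory–Guest–Harris ring with $j\ge1$ is linearly stable and nonlinearly unstable. For control design, this means that the absence of growing roots does not certify that a ring can be left uncontrolled.

The resonant parameters found here lie on countably many curves, and we do not decide stability away from them. We also do not quantify the energy level that the instability reaches, and we do not claim blow-up. It would be interesting to know how small a control suffices to suppress the triad.

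## Appendix A Computation of $\Gamma$

**Lemma A.1.** *Fix noncollinear integer vectors with $p_1+p_2+p_3=0$. Let $k_\alpha=\kappa p_\alpha$, $B=\kappa h$ and $\Omega_\alpha=c\cdot p_\alpha=h\nu_\alpha$. Suppose that $c$ lies in a fixed compact set on which $\mu'(|c|)\,\Omega_2\ne0$, and that the $\nu_\alpha$ stay a fixed distance from $\mathbb Z$. Then $|\Gamma|\ge C^{-1}h^{-1}$ for small $h$, uniformly in $\kappa$.*

*Proof.* Let $z_\alpha=e^{-2\pi i\nu_\alpha}$, $\tilde p_\alpha=R_{\theta_\alpha}p_\alpha$ and $\zeta=(\tilde p_1+p_2+\tilde p_3)/h$. By (2.4) and (2.5), the quantity $(z_1-1)(z_3-1)[e_2,S_3,S_1]$ equals

$$h^{-3}\int_{[0,2\pi]^2}e^{-i\nu_1\theta_1-i\nu_3\theta_3}\,(p_2\wedge\tilde p_3-p_2\wedge p_3)\,(\zeta\wedge\tilde p_1)\,\hat\mu(|\zeta|)\,d\theta_1d\theta_3.\tag{A.1}$$

Modulo $2\pi$, the vector $h\zeta$ has two zeros, and both are nondegenerate. One is the original triangle, $\theta=0$. The other is an interior point $\theta^*$, where each $\tilde p_\alpha$ is the reflection $p_\alpha^*$ of $p_\alpha$ in the line through $p_2$.

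Away from these zeros, the integrand is smaller than any power of $h$. Near the four corners, the first factor in parentheses vanishes to first order, so the corners contribute $O(1)$ to (A.1).

Near $\theta^*$, put $\theta=\theta^*+hs$ and $y=s_1p_1^*+s_3p_3^*$, so that $dy=|p_1\wedge p_2|\,ds$. Let $c^*$ be the reflection of $c$, and let $\phi=\nu_1\theta_1^*+\nu_3\theta_3^*$. The exponential is exactly $e^{-i\phi}e^{-ic^*\cdot y}$. Since $\zeta\to y^\perp$, the product of the other factors converges in $L^1$ to

$$2(p_1\wedge p_2)\,(y\cdot p_1^*)\,\hat\mu(|y|).$$

By Fourier inversion, (A.1) equals

$$h^{-1}e^{-i\phi}\big(K\Omega_1+o(1)\big),\qquad K=8\pi^2i\,\operatorname{sgn}(p_1\wedge p_2)\,\frac{\mu'(|c|)}{|c|},$$

uniformly in $c$.

For the second term of $\Gamma$ we exchange the indices $1$ and $2$, which changes the sign of $K$. The interior zero is obtained by rotating the reflected triangle through $-\theta_1^*$. It is located at

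$$\theta_2=2\pi-\theta_1^*,\qquad\theta_3=\theta_3^*-\theta_1^*+2\pi\iota,\qquad \iota\in\{0,1\}.$$

Since $\nu_1+\nu_2+\nu_3=0$, the phase factor there is $e^{-i\phi}z_2z_3^\iota$. Adding the two terms,

$$
\begin{aligned}
h(z_3-1)e^{i\phi}\,\Gamma&=K\Big(\frac{\Omega_1}{z_1-1}-\frac{\Omega_2z_2z_3^\iota}{z_2-1}\Big)+o(1)\\
&=\frac{iKe^{i\pi\nu_1}}2\Big(\frac{\Omega_1}{\sin\pi\nu_1}-\frac{\Omega_2e^{\pm i\pi\nu_3}}{\sin\pi\nu_2}\Big)+o(1).
\end{aligned}
$$

The imaginary part of the last parenthesis has modulus at least $|\Omega_2\sin\pi\nu_3|$, and $|z_3-1|=2|\sin\pi\nu_3|$. Hence $h|\Gamma|\ge\frac14|K\Omega_2|-o(1)$. ∎

## References

1. R. A. Dory, G. E. Guest, E. G. Harris, Unstable electrostatic plasma waves propagating perpendicular to a magnetic field, *Phys. Rev. Lett.* 14 (1965).
2. P. Chen, R. Jorge, Q. Li, Y. Yue, Control of a uniformly magnetized plasma with external electric fields, arXiv:2509.07988.
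3. I. B. Bernstein, Waves in a plasma in a magnetic field, *Phys. Rev.* 109 (1958).
4. J. Bedrossian, F. Wang, The linearized Vlasov and Vlasov–Fokker–Planck equations in a uniform magnetic field, *J. Stat. Phys.* 178 (2020).
5. F. Charles, B. Després, A. Rege, R. Weder, The magnetized Vlasov–Ampère system and the Bernstein–Landau paradox, arXiv:2002.11380.
6. J. A. Tataronis, F. W. Crawford, Cyclotron harmonic wave propagation and instabilities I, *J. Plasma Phys.* 4 (1970).
7. G. V. Vogman, P. Colella, U. Shumlak, Dory–Guest–Harris instability as a benchmark for continuum kinetic Vlasov–Poisson simulations of magnetized plasmas, *J. Comput. Phys.* 277 (2014).
8. T. M. Cherry, Some examples of trajectories defined by differential equations of a generalised dynamical type, *Trans. Cambridge Philos. Soc.* 23 (1925).
9. R. E. Aamodt, M. L. Sloan, Nonlinear interactions of positive and negative energy waves, *Phys. Fluids* 11 (1968).
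10. B. Coppi, M. N. Rosenbluth, R. N. Sudan, Nonlinear interactions of positive and negative energy modes in rarefied plasmas (I), *Ann. Phys.* 55 (1969).
11. C. S. Kueny, P. J. Morrison, Nonlinear instability and chaos in plasma wave–wave interactions. I, *Phys. Plasmas* 2 (1995).
12. V. V. Kozlov, S. D. Furta, *Asymptotic Solutions of Strongly Nonlinear Systems of Differential Equations*, Springer, 2013.
13. Y. Guo, W. A. Strauss, Nonlinear instability of double-humped equilibria, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 12 (1995).
14. E. Grenier, On the nonlinear instability of Euler and Prandtl equations, *Comm. Pure Appl. Math.* 53 (2000).
15. J. Shatah, Normal forms and quadratic nonlinear Klein–Gordon equations, *Comm. Pure Appl. Math.* 38 (1985).
16. G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
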